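\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Kraw}{K^{\mathrm{raw}}}
\newcommand{\Kcen}{K^{\mathrm{cen}}}
\newcommand{\Ksym}{K^{\mathrm{sym}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Sym}{Sym}

\title{\bfseries Optimal Constants in Universal Bounds for Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $n\ge2$ we determine the least constant $K_n$ such that $|\kappa_n(X)|\le K_n\,\E|X|^n$ for all real random variables with a finite $n$-th moment. For even $n$ it is the tangent number $1,2,16,272,\dots$, and it does not decrease if $X$ is assumed centered or symmetric. For odd $n$ it is the maximum of an explicit function of one variable. For $n\ge3$ every extremal law has two atoms. In particular $K_n\sim2(n-1)!/(\pi/2)^n$, so the rates $\ln2$, $1.146$ and $1.317$ in Zhang's raw, centered and symmetric bounds all improve to the optimal rate $\pi/2$.

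We also find the optimal central-moment constant at all sufficiently large odd orders. For joint cumulants we prove a bound with the same rate $\pi/2$, whose constant is optimal up to a factor $O(\sqrt n)$.
\end{abstract}

\section{Introduction}

Cumulants add over independent summands and vanish beyond order two for Gaussian laws. For this reason they are the natural error terms in normal approximation. The available information about a distribution, however, usually concerns its moments. The passage from moments to cumulants is an alternating sum over set partitions \cite{LS}, and a good estimate has to retain the cancellation in that sum. This paper determines how large $\kappa_n(X)$ can be when only $\E|X|^n$ is known.

\paragraph{Related Work.}
Three lines of work bear on the question.

\emph{Analytic estimates} apply Cauchy's inequality in a zero-free disk of the moment generating function. They produce the factorial bounds used in the method of cumulants \cite{Stat,DJS}, but they require exponential moments.

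\emph{Single-moment estimates} need no such hypothesis. The classical one has coefficient $n^n$ \cite{PR}. The best we know of are due to Zhang \cite{Zhang}, who bounds the partition formula term by term. The resulting coefficients for raw moments, central moments and symmetric laws satisfy
\[
C_n^{\rm raw}\sim\frac{(n-1)!}{(\ln2)^n},\qquad
C_n^{\rm cen}\sim\frac{(n-1)!}{(1.146\ldots)^n},\qquad
C_n^{\rm sym}\sim\frac{2(n-1)!}{(\operatorname{arcosh}2)^n}\quad(n\text{ even}),
\]
and they apply to joint cumulants as well. Zhang also notes that the Rademacher law has rate $\pi/2$, and suggests that a rate beyond $\operatorname{arcosh}2\approx1.317$ would need more information than one moment. Joint cumulant bounds under growth conditions on all moments appear in \cite{DK}.

\emph{Exact moment inequalities} are often proved by variational arguments or by reduction to laws with few atoms \cite{Kemp,PinR}. The closest in form to our result is Pinelis's optimal constant in $\E|X-\E X|^p\le C_p\,\E|X|^p$, which is given by two-point laws \cite{PinC}. In that problem both sides are linear in the law once the mean is fixed. Cumulants of order four and higher lack this property.

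\paragraph{Our Contribution.}
Let $\Kraw_n$ be the least $K$ such that $|\kappa_n(X)|\le K\,\E|X|^n$ for all real $X\in L^n$. Define $\Kcen_n$ and $\Ksym_n$ by restricting to centered and to symmetric $X$. By shift invariance, for $n\ge2$ the number $\Kcen_n$ is also the best constant in front of $\E|X-\E X|^n$. Put
\[
\tan t+\sec t=\sum_{k\ge0}Z_k\frac{t^k}{k!},\qquad
\lambda_n=\frac{2(n-1)!}{(\pi/2)^n}.
\]
Thus $Z_1,Z_2,\ldots=1,1,2,5,16,61,272,\dots$ are the zigzag numbers, and $Z_{n-1}\sim\lambda_n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Even orders.} For every even $n\ge2$,
\[
\Kraw_n=\Kcen_n=\Ksym_n=Z_{n-1}.
\]
For even $n\ge4$, equality holds only for multiples of a Rademacher variable.
\item \textbf{Odd orders, raw moment.} For every odd $n\ge3$, the constant $\Kraw_n$ is given by the explicit formula \eqref{eq:raw} and is attained only by two-point laws. It is asymptotic to $\lambda_n$, and it is smaller than $Z_{n-1}$ when $n\ge5$.
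\item \textbf{Odd orders, central moment.} For all sufficiently large odd $n$, the constant $\Kcen_n$ is given by the two-point formula \eqref{eq:cen}. Along odd orders, $\Kcen_n/\lambda_n\to0.386\ldots$.
\item \textbf{Joint cumulants.} For $n\ge2$ and real or complex $X_1,\dots,X_n\in L^n$,
\[
|\kappa(X_1,\dots,X_n)|\le2\sqrt n\,\lambda_n\prod_{j=1}^n\|X_j\|_n .
\]
\end{enumerate}
The scalar proofs do not expand over partitions. A variational argument shows that an extremal law is bounded, and it expresses the optimal constant through an Appell polynomial at the two ends of the support. A Stieltjes representation then writes these two values as averages of the same quantities for two-point laws. The joint bound uses a separate Hilbert space argument.

\paragraph{Organization.}
Section~\ref{sec:prelim} develops the mixture formula and the variational condition. Section~\ref{sec:main} proves the scalar bounds, using two facts about explicit polynomials that are established independently in Section~\ref{sec:poly}. Section~\ref{sec:joint} treats joint cumulants, and Section~\ref{sec:app} treats independent sums.

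\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Cumulants and Appell Polynomials}

Let $X\in L^n$ be real, and write $m_k=\E X^k$ and $\mu_k=\E|X|^k$. With $M(t)=\sum_km_kt^k/k!$, the cumulants and the Appell polynomials of $X$ (see \cite{Ansh}) are defined by the formal identities
\[
\log M(t)=\sum_k\kappa_k\frac{t^k}{k!},\qquad
\frac{e^{ty}}{M(t)}=\sum_kA_k(y)\frac{t^k}{k!}\pmod{t^{n+1}}.
\]
The polynomial $A_k$ is monic of degree $k$, and for $k\ge1$ it satisfies $A_k'=kA_{k-1}$ and $\E A_k(X)=0$. The difference $\kappa_n-m_n$ is a polynomial in lower moments. By \cite{Zhang}, $\Ksym_n\le\Kcen_n\le\Kraw_n<\infty$. An \emph{extremizer} for one of these constants is a nonzero variable in the corresponding class that attains equality.

\subsection{Two-Point Laws and Zigzag Numbers}

For $|x|<1$, let $\xi_x$ take the values $\pm1$ and have mean $x$. If $x=\tanh h$, then
\[
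\E e^{t\xi_x}=\cosh t+x\sinh t=\frac{\cosh(t+h)}{\cosh h}.
\]
Put $\sigma_n=(-1)^{\lfloor(n-1)/2\rfloor}$, and define
\begin{equation}\label{eq:rec}
Q_2=1,\qquad Q_{n+1}=(-1)^{n-1}\bigl((1-x^2)Q_n\bigr)'.
\end{equation}
Up to sign and a factor $1-x^2$, these are the classical derivative polynomials of $\tanh$ \cite{Hoff}:
\begin{equation}\label{eq:bern}
\kappa_n(\xi_x)=\tanh^{(n-1)}(h)=\sigma_n(1-x^2)Q_n(x).
\end{equation}
For example, $Q_3=2x$, $Q_4=2-6x^2$ and $Q_5=16x-24x^3$. The polynomial $Q_n$ has degree $n-2$ and the parity of $n$. By Rolle's theorem, all its zeros are real. For even $n$ we have $Q_n(0)=Z_{n-1}$. We also recall Euler's formula
\begin{equation}\label{eq:euler}
Z_{n-1}=\lambda_n\sum_{j\ge0}\frac{(-1)^{jn}}{(2j+1)^n}\qquad(n\ge2).
\end{equation}

Define
\[
H_n(u,v)=\Bigl(\frac{u^{1/(n-1)}+v^{1/(n-1)}}2\Bigr)^{n-1},\qquad
\Psi_n(x)=|Q_n(x)|\,H_n(1-x,1+x).
\]
The power mean $H_n$ is symmetric, concave and homogeneous of degree one. Hence $H_n(1-x,1+x)$ is nonincreasing on $[0,1]$. It lies between the geometric mean $\sqrt{1-x^2}$ and the arithmetic mean $1$.

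\begin{lemma}\label{lem:two}
For $n\ge2$ and $|x|<1$,
\[
\max_{c\in\mathbb R}\frac{|\kappa_n(\xi_x)|}{\E|\xi_x-c|^n}=\Psi_n(x),\qquad
\frac{|\kappa_n(\xi_x)|}{\E|\xi_x-x|^n}=\frac{2|Q_n(x)|}{(1-x)^{n-1}+(1+x)^{n-1}}.
\]
\end{lemma}

\begin{proof}
As in \cite{PinC}, the convex function $c\mapsto\E|\xi_x-c|^n$ is minimal at the point $c\in(-1,1)$ where $(1+x)(1-c)^{n-1}=(1-x)(1+c)^{n-1}$. Its value there is $(1-x^2)/H_n(1-x,1+x)$. Its value at $c=x$ is $\frac12(1-x^2)\bigl((1-x)^{n-1}+(1+x)^{n-1}\bigr)$. Now use \eqref{eq:bern}.
\end{proof}

\subsection{A Mixture Formula via Stieltjes Functions}

We use the classical characterization of Stieltjes functions \cite[Chapter~7]{SSV}. Let $g$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, positive and nonincreasing on $(0,\infty)$, with $\operatorname{Im}g\le0$ in the upper half-plane. Then
\begin{equation}\label{eq:stieltjes}
g(z)=c+\int_{[0,\infty)}\frac{d\tau(s)}{z+s}
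\end{equation}
for some $c\ge0$ and some positive measure $\tau$.

\begin{lemma}\label{lem:mix}
Suppose that $a\le X\le b$, where $b-a=2$, and put $Y=X-(a+b)/2$. There is a probability measure $\nu$ on $[-1,1]$ such that
\begin{equation}\label{eq:mix}
\frac1{\E e^{tY}}=\int\frac{d\nu(x)}{\cosh t+x\sinh t}\qquad(t\in\mathbb R).
\end{equation}
For every $n\ge2$, the Appell polynomials of $X$ satisfy
\begin{equation}\label{eq:ends}
\sigma_nA_{n-1}(b)=\int(1-x)Q_n(x)\,d\nu(x),\qquad
-\sigma_nA_{n-1}(a)=\int(1+x)Q_n(x)\,d\nu(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $U=(1+Y)/2\in[0,1]$ and $f(z)=\E z^U$. If $\arg z=\phi\in(0,\pi)$, then $z^U$ is a nonzero point of the sector $\{0\le\arg w\le\phi\}$. This sector has opening less than $\pi$, so $f(z)$ is also a nonzero point of it. Thus $1/f$ has the form \eqref{eq:stieltjes}.

The constant function $1$ and the kernels $1/(z+s)$ are positive multiples of the kernels $1/(pz+1-p)$ with $0\le p\le1$. Since $f(1)=1$, the function $1/f$ is a probability mixture of the latter. Substituting $z=e^{2t}$ and $x=2p-1$ gives \eqref{eq:mix}.

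For $x=\tanh h$,
\[
\frac{e^{\pm t}}{\cosh t+x\sinh t}=\frac{1\pm\tanh(t+h)}{1\pm x}.
\]
By \eqref{eq:bern}, the derivative of order $n-1$ at $t=0$ is $\pm\sigma_n(1\mp x)Q_n(x)$. This extends to $x=\pm1$ by continuity. Multiply \eqref{eq:mix} by $e^{\pm t}$ and differentiate under the integral to obtain \eqref{eq:ends}.
\end{proof}

\subsection{The Variational Condition}

The next lemma applies the point-mass perturbation that is standard in moment problems.

\begin{lemma}\label{lem:var}
Let $n\ge3$, let $K$ be $\Kraw_n$ or $\Kcen_n$, and suppose that $K>1$. Then an extremizer exists. Let $X$ be any extremizer, let $\sigma$ be the sign of $\kappa_n(X)$, and put
\[
\beta=nK\,\E\bigl[X|X|^{n-2}\bigr],\qquad
F(y)=K(|y|^n-\mu_n)-\beta y-\sigma A_n(y).
\]
Then $F=F'=0$ on the support of $X$, and $\beta=0$ in the raw case. The support is compact, and its extreme points $a<0<b$ satisfy
\begin{equation}\label{eq:EL}
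Kb^{n-1}-\beta/n=\sigma A_{n-1}(b),\qquad
K|a|^{n-1}+\beta/n=-\sigma A_{n-1}(a).
\end{equation}
\end{lemma}

\begin{proof}
Choose a sign $\sigma$ and admissible variables $X_j$ with $\E|X_j|^n=1$ and $\sigma\kappa_n(X_j)\to K$. A subsequence converges in law to some $X$ with $\mu_n\le1$. Moments of order below $n$ converge by uniform integrability, so $X$ is admissible. Fatou's lemma for the nonnegative function $|y|^n-\sigma y^n$ gives
\[
K\le\sigma\kappa_n(X)+1-\mu_n\le K\mu_n+1-\mu_n .
\]
Since $K>1$, we get $\mu_n=1$, and $X$ is an extremizer.

Now let $X$ be any extremizer. In the raw case, shift invariance of $\kappa_n$ shows that $\E|X-c|^n$ is minimal at $c=0$. Hence $\beta=0$, and $X$ takes both signs. A nonzero centered variable also takes both signs.

Mix the law of $X$ with the point mass at $y$, with weights $1-s$ and $s$. At $s=0$, the derivative of $\log M(t)$ is $e^{ty}/M(t)-1$, so the derivative of $\kappa_n$ is $A_n(y)$. The derivative of the absolute moment is $|y|^n-\mu_n$. For centered $X$, the derivative of the central absolute moment is $|y|^n-\mu_n-\beta y/K$. In both cases extremality gives $F(y)\ge0$ for all real $y$.

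Since $\E F(X)=0$, the nonnegative $C^1$ function $F$ vanishes on the support, and so does $F'$. Since $K>1$ and $A_n$ is monic, $F(y)\to\infty$ as $|y|\to\infty$. Thus the support is compact. Finally, \eqref{eq:EL} restates $F'(b)=F'(a)=0$.
\end{proof}

For odd $n$, replacing $X$ by $-X$ if necessary, we always take $\sigma=\sigma_n$.

\section{Main Results: Optimal Bounds for Cumulants}\label{sec:main}

\subsection{The Exact Bound at Even Orders}

\begin{theorem}\label{thm:even}
Let $n\ge2$ be even. Every real $X\in L^n$ satisfies
\[
|\kappa_n(X)|\le Z_{n-1}\,\E|X|^n,
\]
and $\Kraw_n=\Kcen_n=\Ksym_n=Z_{n-1}$. For $n\ge4$, equality holds if and only if $X$ has the law of $c\,\xi_0$ for some $c\ge0$.
\end{theorem}

\begin{proof}
The Rademacher variable $\xi_0$ shows that all three constants are at least $Z_{n-1}$. The case $n=2$ is the inequality $\kappa_2\le m_2$.

For $n=4$, write $m=m_1$, $Y=X-m$ and $v=\E Y^2$. Then
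\[
\kappa_4=\E Y^4-3v^2\ge-2v^2\ge-2m_2^2\ge-2m_4,
\]
with equality throughout only if $m=0$ and $X^2$ is constant. In the other direction,
\[
2m_4-\kappa_4=\E(Y^2+4mY-v)^2+(2v-m^2)^2+m^4,
\]
which is positive unless $X=0$.

Let $n\ge6$. Take any extremizer for $K=\Kraw_n$, and scale it so that $b-a=2$. Adding the two equations in \eqref{eq:EL} and using \eqref{eq:ends}, we find
\[
K\le K\,\frac{b^{n-1}+|a|^{n-1}}2=\sigma\sigma_n\int Q_n\,d\nu\le Z_{n-1}.
\]
The first inequality is convexity, since $b+|a|=2$. The last is Proposition~\ref{prop:even}.

Hence $K=Z_{n-1}$, and both inequalities are equalities. The first gives $b=-a=1$. The last shows, again by Proposition~\ref{prop:even}, that $\nu$ is carried by $\{-1,0,1\}$. Since $X$ takes both signs, the left side of \eqref{eq:mix} tends to zero as $t\to\pm\infty$. This excludes atoms of $\nu$ at $\pm1$. Therefore $\E e^{tX}=\cosh t$.
\end{proof}

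\subsection{The Raw-Moment Bound at Odd Orders}

\begin{theorem}\label{thm:odd}
For every odd $n\ge3$,
\begin{equation}\label{eq:raw}
\Kraw_n=\max_{0\le x\le1}|Q_n(x)|
\Bigl(\frac{(1-x)^{1/(n-1)}+(1+x)^{1/(n-1)}}2\Bigr)^{n-1},
\end{equation}
and every extremizer takes exactly two values. Moreover, $\Kraw_3=3\sqrt3/4$, $\Kraw_n<Z_{n-1}$ for odd $n\ge5$, and $\Kraw_n\ge(1-1.25/n)\lambda_n$ for odd $n\ge7$.
\end{theorem}

\begin{proof}
Write $K=\Kraw_n$. Lemma~\ref{lem:two} gives $K\ge\max\Psi_n$. Every two-point law is an affine image of some $\xi_x$. So \eqref{eq:raw} follows once we know that extremizers exist and have two atoms.

\smallskip\noindent\emph{(i) The case $n\ge7$.}
Let $x_1$, $I$ and $\gamma_1$ be as in Proposition~\ref{prop:odd}. Part (iii) of that proposition gives
\[
K\ge\Psi_n(x_1)\ge(1-1.25/n)\lambda_n>1,
\]
so Lemma~\ref{lem:var} applies.

A nonconstant polynomial with only real zeros is strictly log-concave on each interval where it is positive. Since $Q_n'(x_1)<0$, both $Q_n$ and $\Psi_n$ therefore decrease on $I\cap[x_1,1]$. They vanish at the left end of $I$, which is nonnegative because $Q_n(0)=0$. Hence $\Psi_n$ attains its maximum over $I$ at an interior point $x_*\in(0,x_1]$.

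By concavity and homogeneity, $H_n$ lies below its tangent linear form at $(1-x_*,1+x_*)$. Since $\partial_uH_n/\partial_vH_n=(v/u)^{(n-2)/(n-1)}$, this form is
\[
\ell(u,v)=\frac c2\bigl((1+\gamma)u+(1-\gamma)v\bigr),\qquad
c>0,\quad\gamma=\tanh\Bigl(\frac{n-2}{n-1}\artanh x_*\Bigr)\in(0,\gamma_1].
\]
Put $P(x)=\ell(1-x,1+x)Q_n(x)=c(1-\gamma x)Q_n(x)$. On $I$ we have $P\ge\Psi_n$, with equality at $x_*$. Thus $P'(x_*)=\Psi_n'(x_*)=0$. By strict log-concavity, $x_*$ is the unique maximizer of $P$ on $I$. By Proposition~\ref{prop:odd}(i), it is the unique maximizer on all of $[-1,1]$.

Take any extremizer, scaled so that $b+|a|=2$. Equations \eqref{eq:EL} and \eqref{eq:ends} give
\[
K=H_n\bigl(Kb^{n-1},K|a|^{n-1}\bigr)\le\ell\bigl(Kb^{n-1},K|a|^{n-1}\bigr)
=\int P\,d\nu\le P(x_*)=\Psi_n(x_*)\le K.
\]
Hence $\nu$ is the point mass at $x_*$. By \eqref{eq:mix}, the extremizer is a translate of $\xi_{x_*}$. Finally, $K\le Q_n(x_*)<Z_{n-1}$ by Proposition~\ref{prop:odd}(ii).

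\smallskip\noindent\emph{(ii) The case $n=3$.}
On $[0,1]$ we have $\Psi_3(x)=x(1+\sqrt{1-x^2})$, whose maximum is $3\sqrt3/4>1$. So Lemma~\ref{lem:var} applies. If an extremizer had three support points, Rolle's theorem would give five distinct zeros of $F'$ and four of $F''$. But $F''(y)=6\bigl(K|y|-\sigma(y-m_1)\bigr)$ has at most two zeros.

\smallskip\noindent\emph{(iii) The case $n=5$.}
Here $K\ge\Psi_5(1/2)\ge5\sqrt3/2>4$. Suppose that an extremizer has three support points, and let $v$ be its variance. As in (ii), the function
\[
G(y)=F''(y)/20=K|y|^3-(y-m_1)^3+3v(y-m_1)+\kappa_3
\]
has four distinct zeros. So $G'$ has three, and $G''=6(K|y|-y+m_1)$ has two. This forces $m_1<0$, and we rescale so that $m_1=-1$.

The zeros of $G''$ are then $y_-=-1/(K+1)$ and $y_+=1/(K-1)$. For $G'$ to have three zeros we need $G'(y_-)>0>G'(y_+)$. This reads
\[
\frac45<\frac K{K+1}<v<\frac K{K-1}<\frac43 .
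\]
For $G$ to have four zeros, it must be negative at both of its local minima. One lies to the left of $y_-$ and the other to the right of $y_+$, so $(v-1)y\ge0$ at one of them. At that point,
\[
0>G(y)=G(0)+3(v-1)y-3y^2-y^3+K|y|^3\ge G(0)-3y^2+3|y|^3\ge G(0)-\tfrac49 .
\]
Consequently $m_3=\kappa_3-3v-1=G(0)-6v<\frac49-6v$. Log-convexity of absolute moments now gives
\[
\frac{\mu_5}{\mu_4}\ge\frac{\mu_4}{\mu_3}\ge\frac{\mu_3}{\mu_2}\ge\frac{6v-4/9}{1+v}>2.4 .
\]
With $m_1=-1$ and $m_2=1+v$, the moment--cumulant formula becomes
\[
\kappa_5=m_5+5m_4+10(1-v)m_3+6-30v^2
\le\Bigl(1+\frac5{2.4}+\frac{10}{3\cdot2.4^2}\Bigr)\mu_5<4\mu_5 .
\]
This contradicts $\kappa_5=K\mu_5$.

It remains to check that $\Psi_5<5=Z_4$. On $[0,0.4]$ we have $|Q_5|<5$. On $[0.4,0.94]$ we have $|Q_5|<5.03$ and $H_5(1-x,1+x)<0.94$. On $[0.94,1]$ we have $|Q_5|\le8$ and $H_5(1-x,1+x)<1/2$.
\end{proof}

By Theorem~\ref{thm:even} and Lemma~\ref{lem:two}, formula \eqref{eq:raw} also holds for even $n$, with the maximum at $x=0$. Table~\ref{tab} compares the first values with the earlier coefficients.

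\begin{table}[h]
\centering
\caption{The coefficients of \cite{Zhang} and the optimal raw constant (rounded at odd orders).}\label{tab}
\begin{tabular}{@{}c|rrrrrrr@{}}
\toprule
$n$&2&3&4&5&6&7&8\\\midrule
$C_n^{\rm raw}$&2&6&26&150&1\,082&9\,366&94\,586\\
$C_n^{\rm cen}$&1&1&4&11&56&267&1\,730\\
$C_n^{\rm sym}$&1&0&4&0&46&0&1\,114\\\midrule
$\Kraw_n$&1&1.30&2&4.61&16&55.5&272\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Central-Moment Bound at Large Odd Orders}

At odd orders $\Ksym_n=0$. Centering alone gains only a constant factor.

\begin{theorem}\label{thm:cen}
For all sufficiently large odd $n$, every extremizer for $\Kcen_n$ takes exactly two values, and
\begin{equation}\label{eq:cen}
\Kcen_n=\max_{0\le x\le1}\frac{2|Q_n(x)|}{(1-x)^{n-1}+(1+x)^{n-1}}.
\end{equation}
As $n\to\infty$ through odd integers,
\[
\frac{\Kcen_n}{\lambda_n}\to c_*:=\max_{s\ge0}\frac{|\sin(2s/\pi)|}{\cosh s}=0.386\ldots
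\]
\end{theorem}

\begin{proof}
Put $x=s/n$. By \eqref{eq:main} below, $Q_n(x)/\lambda_n\to\sin(2s/\pi)$ locally uniformly in $s$. The denominator in \eqref{eq:cen} increases with $x$ and tends locally uniformly to $2\cosh s$. Since $|Q_n|\le2\lambda_n$ by Proposition~\ref{prop:odd}, the maximum in \eqref{eq:cen} is asymptotic to $c_*\lambda_n$. By Lemma~\ref{lem:two}, Theorem~\ref{thm:odd} and \eqref{eq:euler}, the ratio $k_n=\Kcen_n/\lambda_n$ therefore lies in $[1/3,1]$ for large odd $n$. In particular, extremizers exist.

It remains to exclude a sequence of odd $n\to\infty$ with extremizers $X_n$ that have a support point $y_n$ strictly between the extreme points $a_n$ and $b_n$. Scale so that $b_n-a_n=2$. We pass to subsequences freely.

\smallskip\noindent\emph{Step 1: the limit law.}
By \eqref{eq:EL} and \eqref{eq:ends},
\begin{equation}\label{eq:sum}
\frac23\le k_n\bigl(b_n^{n-1}+|a_n|^{n-1}\bigr)
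=\frac{\sigma_n\bigl(A_{n-1}(b_n)-A_{n-1}(a_n)\bigr)}{\lambda_n}\le4 .
\end{equation}
As $b_n+|a_n|=2$, both $b_n$ and $|a_n|$ equal $1+O(1/n)$. Their $n$-th powers are thus bounded above and away from zero. We may assume that $X_n$ converges in law to a centered variable with values in $[-1,1]$. The moment generating functions $M_n$ then converge locally uniformly in $\mathbb C$ to that of the limit, say $M$.

If $M$ had no zero in $|t|\le\pi/2$, Cauchy's estimate on a slightly larger circle would give $A_{n-1}=o(\lambda_n)$ uniformly on $[-2,2]$. This contradicts \eqref{eq:sum}, so $M$ has such a zero. We now use the half-plane argument of \cite[Section~7]{Zhang}. For $|t|\le\pi/2$ and $-1\le y\le1$ we have $\operatorname{Re}e^{ty}\ge0$, with equality only if $t=\pm i\pi/2$ and $y=\pm1$. So the limit takes only the values $\pm1$. Being centered, it has $M=\cosh$.

\smallskip\noindent\emph{Step 2: the limit of $F$.}
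By Hurwitz's theorem, for large $n$ the function $M_n$ has exactly two zeros $t_n,\bar t_n$ in $|t|\le2$. They are simple, $t_n\to i\pi/2$, and $M_n'(t_n)\to i$. The half-plane argument applied to $X_n-(a_n+b_n)/2$ gives $|t_n|\ge\pi/2$. By the residue theorem on $|t|=2$,
\[
\frac{A_n(y)}{n\lambda_n}
=-\operatorname{Re}\frac{(\pi/2)^n\,e^{t_ny}}{t_n^{n+1}M_n'(t_n)}+O\bigl((\pi/4)^n\bigr)
\qquad\text{in }C^2[-2,2],
\]
and the coefficient of $e^{t_ny}$ is bounded. Also $\mu_n=O(1)$ and $\beta=O(n\lambda_n)$. Along a subsequence, the function $F$ of Lemma~\ref{lem:var} therefore satisfies
\[
\frac{F(y)}{n\lambda_n}=\frac{k_n|y|^n}n+G_n(y),\qquad G_n\to G\ \text{ in }C^2[-2,2],
\]
where $G$ is a linear combination of $y$, $\cos(\pi y/2)$ and $\sin(\pi y/2)$. The conditions $F=F'=0$ at $a_n$ and $b_n$ give $G(\pm1)=0$ and $G'(1)<0<G'(-1)$. So $G$ is not linear, and $G''$ has at most one zero in $(-1,1)$.

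\smallskip\noindent\emph{Step 3: the third support point.}
Let $y_n\to y_\infty$. If $|y_\infty|<1$, then $G(y_\infty)=G'(y_\infty)=0$. Rolle's theorem gives two zeros of $G''$ in $(-1,1)$, which is impossible.

If $y_\infty=1$, then $k_ny_n^{n-1}=-G_n'(y_n)\to-G'(1)>0$. Hence, for large $n$,
\[
\frac{F''}{n\lambda_n}\ge(n-1)k_ny_n^{n-2}-O(1)>0\qquad\text{on }[y_n,b_n].
\]
This contradicts $F'(y_n)=F'(b_n)=0$. The case $y_\infty=-1$ is the same.
\end{proof}

\section{Analysis of the Two-Point Polynomials}\label{sec:poly}

\subsection{The Even Case: A Cosine Expansion}

\begin{proposition}\label{prop:even}
For even $n\ge6$ and $|x|\le1$ we have $|Q_n(x)|\le Z_{n-1}$. Equality is possible only for $x\in\{-1,0,1\}$.
\end{proposition}

\begin{proof}
Put $x=\sin\phi$. Write $Q_n=\sum q_k\cos k\phi$ for even $n$ and $Q_n=\sum q_k\sin k\phi$ for odd $n$, where $k\ge0$ has the parity of $n$. In this variable,
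\[
\bigl((1-x^2)Q\bigr)'=\cos\phi\,\partial_\phi Q-2\sin\phi\,Q .
\]
By \eqref{eq:rec} and the product formulas, the coefficients $\tilde q_k$ of $Q_{n+1}$ are
\[
\tilde q_0=-\tfrac12q_1,\qquad\tilde q_1=2q_0,\qquad
\tilde q_k=\tfrac{k+1}2q_{k-1}+\tfrac{k-1}2q_{k+1}\quad(k\ge2).
\]
This gives $Q_6=1+15\cos4\phi$, which settles $n=6$, and
\[
Q_8=-1+\tfrac{21}2\cos2\phi+105\cos4\phi+\tfrac{315}2\cos6\phi .
\]
We claim that for every even $n\ge8$ we have $|q_0|=1$, $q_2\ge10$, $q_4\ge10$, and $q_k\ge0$ for $k\ge6$. Indeed, two steps of the recursion replace $q_0$ by $-q_0$ and $q_2$ by $3q_0+q_2+q_4/2$. They replace $q_4$ by at least $\frac52q_4$, and they keep the higher coefficients nonnegative.

It follows that $Q_n(x)\le\sum q_k=Q_n(0)=Z_{n-1}$, with equality only when $\cos2\phi=1$, that is, when $x=0$. Since $2+\cos2\phi+\cos4\phi\ge7/8$, we also have
\[
Q_n(x)+Z_{n-1}=2q_0+\sum_{k\ge2}q_k(1+\cos k\phi)\ge-2+10\cdot\tfrac78>0.\qedhere
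\]
\end{proof}

\subsection{The Odd Case: The Dominant Peak}

\begin{proposition}\label{prop:odd}
Let $n\ge7$ be odd. There is $x_1\in(0,1)$ with $Q_n(x_1)>0>Q_n'(x_1)$ and the following properties. Let $I$ be the component of $\{x\in[-1,1]:Q_n(x)>0\}$ containing $x_1$, and let $\gamma_1=\tanh\bigl(\frac{n-2}{n-1}\artanh x_1\bigr)$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $(1-\gamma x)Q_n(x)<(1-\gamma x_1)Q_n(x_1)$ for $x\in[-1,1]\setminus I$ and $0\le\gamma\le\gamma_1$;
\item $Q_n<Z_{n-1}$ on $[0,x_1]$;
\item $(1-x_1^2)Q_n(x_1)\ge(1-1.25/n)\lambda_n$, and $|Q_n|\le2\lambda_n$ on $[-1,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $n=7$ we have $Q_7=272x-960x^3+720x^5$, and we take $x_1=1/3$. Then $Q_7(x_1)>58$, $Q_7'(x_1)=-32/9$ and $\gamma_1<0.3$. The positive critical points are $0.330\ldots$ and $0.831\ldots$, with values $58.0\ldots$ and $-39.5\ldots$, and $Q_7(1)=32$. So $|Q_7|<59$ on $[-1,1]$, and $Q_7<40$ outside $I$. Part (i) follows from $1.3\cdot40<0.9\cdot58$. Parts (ii) and (iii) follow from $Z_6=61<\lambda_7<61.1$.

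Now let $n\ge9$.

\smallskip\noindent\emph{Step 1: the main term.}
The partial fraction expansion of $\tanh$ and \eqref{eq:bern} give
\begin{equation}\label{eq:pf}
Q_n(\tanh h)=\sigma_n(n-1)!\,\cosh^2h\sum_{k\in\mathbb Z}\bigl(h+i\pi(k+\tfrac12)\bigr)^{-n}.
\end{equation}
For real $h$, put $\theta=\arctan(2h/\pi)$ and $W(h)=\cosh^2h\,\cos^n\theta$. Pairing conjugate terms, we obtain
\begin{equation}\label{eq:main}
\frac{Q_n(\tanh h)}{\lambda_n}=W(h)\sin n\theta+R(h)\cosh^2h,\qquad
R(h)=\sum_{m=3,5,\dots}\operatorname{Im}\Bigl(m-\frac{2ih}\pi\Bigr)^{-n}.
\end{equation}
With $\delta=1.1\cdot3^{-n}$, we have $|R|\le\delta$ and $|R'|\le n\delta$. Moreover,
\begin{equation}\label{eq:W}
(\log W)'(h)=2\tanh h-\frac{nh}{h^2+\pi^2/4}\le
\begin{cases}-0.59\,h,&0\le h\le1,\\-0.29,&1\le h\le\pi.\end{cases}
\end{equation}
In particular $W\le1$ on $[-\pi,\pi]$.

For larger $h$, note that $Q_n(\tanh h)$ is a holomorphic function of $w=e^{-2h}$ in the unit disk. The maximum principle on $|w|\le e^{-2\pi}$, with \eqref{eq:pf} on the line $\operatorname{Re}h=\pi$, gives
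\begin{equation}\label{eq:tail}
|Q_n(\tanh h)|\le\frac{2(n-1)!\cosh^2\pi}{\pi^n}\sum_{k\ge0}(1+k^2)^{-n/2}
\le135\cdot1.05\cdot2^{-n}\lambda_n<0.28\,\lambda_n
\end{equation}
for real $|h|\ge\pi$. Together with \eqref{eq:main}, this proves $|Q_n|\le2\lambda_n$ on $[-1,1]$.

\smallskip\noindent\emph{Step 2: the point $x_1$.}
Let $h_1$ and $h_2$ correspond to $n\theta=\pi/2$ and $n\theta=5\pi/4$, and put $x_1=\tanh h_1$. Since $(\tan u)/u$ increases,
\[
\frac{2.46}n\le h_1\le\frac{2.5}n,\qquad\frac{6.16}n\le h_2\le\frac{6.6}n .
\]
Hence $\gamma_1<x_1<0.28$, $\cosh^2h_1<1.1$ and $\tanh h_2<0.63$. From $\cos^n\theta\ge1-n\theta^2/2$ we get
\begin{equation}\label{eq:bench}
\frac{(1-\gamma x_1)Q_n(x_1)}{\lambda_n}\ge\frac{(1-x_1^2)Q_n(x_1)}{\lambda_n}
\ge1-\frac{\pi^2}{8n}-\delta\ge1-\frac{1.25}n>0.86 .
\end{equation}
This completes (iii). The same inequality gives $W(h_1)>0.86$. By \eqref{eq:W}, the derivative of \eqref{eq:main} at $h_1$ is then at most $-0.86\cdot0.59\,h_1+1.1(n+2)\delta<0$. So $Q_n'(x_1)<0$.

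For (ii), let $0\le h\le h_1$. If $n\theta\le\pi/4$, then $Q_n/\lambda_n\le0.72$. Otherwise $h\ge\pi^2/(8n)$, and \eqref{eq:W} gives $Q_n/\lambda_n\le e^{-0.4/n^2}+1.1\delta$. Both bounds are smaller than $1-3^{-n}$, which is smaller than $Z_{n-1}/\lambda_n$ by \eqref{eq:euler}.

\smallskip\noindent\emph{Step 3: points outside $I$.}
Let $x=\tanh h\notin I$, allowing $h=\pm\infty$, and put $D=(1-\gamma x)Q_n(x)/\lambda_n$. By \eqref{eq:bench}, it suffices to show that $D<1-1.25/n$. If $|h|\ge\pi$, then $D<0.36$ by \eqref{eq:tail}. If $|h|\le\pi$, the remainder $R$ contributes at most $1.28\cdot135\,\delta<0.1/n$ to $D$, and there are two cases.

Suppose that $|h|\le h_2$. For $n\theta\in[\pi/4,3\pi/4]$ we have $\cos^n\theta\,\sin n\theta>0.69/\sqrt2>\delta$, so this whole range belongs to $I$. At the remaining points with $|n\theta|\le5\pi/4$ we have $\sin n\theta\le1/\sqrt2$. Therefore
\[
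D\le\frac{1+0.28\cdot0.63}{\sqrt2}+\frac{0.1}n<0.85 .
\]

Suppose that $h_2\le|h|\le\pi$, and put $V(h)=W(h)(1+x_1\tanh h)$. The second factor has logarithmic derivative at most $x_1\le2.5/n$ for $h\ge0$. By \eqref{eq:W}, $V$ decreases on $[h_2,\pi]$. For $n\ge11$,
\[
\log V(h_2)\le h_2^2+h_1h_2-\frac n2\Bigl(\frac{5\pi}{4n}\Bigr)^2\le\frac{60.1}{n^2}-\frac{7.7}n<-\frac2n .
\]
For $n=9$, evaluating the three factors gives $V(h_2)<1.64\cdot0.413\cdot1.17<0.8<e^{-2/9}$. Thus $D\le e^{-2/n}+0.1/n<1-1.25/n$ for all odd $n\ge9$.
\end{proof}

\section{The Optimal Rate for Joint Cumulants}\label{sec:joint}

\subsection{Setup and Tensor Recursion}

The joint cumulant is the multilinear form
\[
\kappa(X_1,\dots,X_n)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\E\prod_{j\in B}X_j,
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$. Polarizing the scalar bound would lose an exponential factor, so we argue directly. We borrow two classical devices from differential equations: Carleman's linearization by tensor powers \cite{Carl} and Ovsyannikov's scale of norms \cite{Ovs}.

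Let $X_1,\dots,X_n$ be complex variables on a finite probability space. Let $\mathcal H\subset L^2$ be the subspace of mean-zero functions, and give tensor products their Hilbert norms. For $t\in\mathbb C^n$ near zero, put
\[
g(t)=\frac{e^{\sum t_jX_j}}{\E e^{\sum t_jX_j}}-1\in\mathcal H,\qquad
\eta_k^j=\partial_1\cdots\partial_j\,g^{\otimes k}\big|_{t=0},\qquad
N_j(s)^2=\sum_{k\ge1}s^{2k}\|\eta_k^j\|^2 .
\]
For $j\ge1$ we have $\eta_0^j=0$, and $\eta_k^j=0$ for $k>j$ because $g(0)=0$. Since $\kappa$ is the mixed derivative of $\log\E e^{\sum t_jX_j}$ at zero,
\begin{equation}\label{eq:startend}
N_1(s)=s\|X_1-\E X_1\|_2,\qquad\kappa(X_1,\dots,X_n)=\E\bigl[X_n\eta_1^{n-1}\bigr].
\end{equation}

\begin{lemma}\label{lem:step}
If $j\ge2$, $\|X_j\|_\infty\le1$ and $0<r<s$, then
\[
N_j(r)\le\frac{s+1/s}{e\log(s/r)}\,N_{j-1}(s).
\]
\end{lemma}

\begin{proof}
For $k\ge0$, multiply the last tensor factor of $\eta_k^{j-1}\otimes1+\eta_{k+1}^{j-1}$ by $X_j$. Write the result as $u_k\otimes1+v_k$, with $u_k\in\mathcal H^{\otimes k}$ and $v_k\in\mathcal H^{\otimes(k+1)}$. Both sums are orthogonal, and multiplication by $X_j$ is a contraction. Hence
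\begin{equation}\label{eq:contr}
\|u_k\|^2+\|v_k\|^2\le\|\eta_k^{j-1}\|^2+\|\eta_{k+1}^{j-1}\|^2 .
\end{equation}
With $f=X_j(1+g)$ we have $\partial_jg=(f-\E f)-(\E f)g$. Therefore
\[
\partial_jg^{\otimes k}=k\Sym\bigl(g^{\otimes(k-1)}\otimes(f-\E f)\bigr)-k(\E f)\,g^{\otimes k},
\]
where $\Sym$ is the orthogonal projection onto symmetric tensors. Applying $\partial_1\cdots\partial_{j-1}$ at zero gives $\eta_k^j=k(\Sym v_{k-1}-u_k)$. By the Cauchy--Schwarz inequality and \eqref{eq:contr},
\[
\sum_{k\ge1}\frac{s^{2k}}{k^2}\|\eta_k^j\|^2
\le(1+s^2)\sum_{k\ge1}\bigl(s^{2k-2}\|v_{k-1}\|^2+s^{2k}\|u_k\|^2\bigr)
\le(1+s^2)(1+s^{-2})N_{j-1}(s)^2 .
\]
The claim follows because $k(r/s)^k\le1/(e\log(s/r))$ for every $k$.
\end{proof}

\subsection{The Multivariate Bound}

\begin{theorem}\label{thm:joint}
Let $n\ge2$, and let $p_1,\dots,p_n\in[2,\infty]$ satisfy $\sum1/p_j=1$. For real or complex $X_j\in L^{p_j}$,
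\[
|\kappa(X_1,\dots,X_n)|\le2\sqrt n\,\lambda_n\prod_{j=1}^n\|X_j\|_{p_j}.
\]
The best constant in this inequality is at least $(1-O(1/n))\lambda_n$.
\end{theorem}

\begin{proof}
By H\"older's inequality, $\kappa$ is continuous on $\prod L^{p_j}$. By approximation with simple functions, we may work on a finite probability space.

First suppose that $\|X_1\|_2\le1$, $\|X_n\|_2\le1$, and $\|X_j\|_\infty\le1$ for the other indices. Put $s_j=\cot(j\pi/2n)$ for $1\le j\le n-1$. Then $s_j+1/s_j=2/\sin(j\pi/n)$. By convexity of $1/\sin$,
\[
\log\frac{s_j}{s_{j+1}}=\int_{j\pi/n}^{(j+1)\pi/n}\frac{d\psi}{\sin\psi}
\ge\frac{\pi/n}{\sin((j+\frac12)\pi/n)}\qquad(1\le j\le n-2).
\]
Lemma~\ref{lem:step} and \eqref{eq:startend} give
\[
|\kappa|\le\frac{N_{n-1}(s_{n-1})}{s_{n-1}}
\le\cot^2\Bigl(\frac\pi{2n}\Bigr)\Bigl(\frac{2n}{\pi e}\Bigr)^{n-2}
\prod_{j=1}^{n-2}\frac{\sin((j+\frac12)\pi/n)}{\sin(j\pi/n)} .
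\]
We have $\prod_{j=0}^{n-1}\sin((j+\frac12)\pi/n)=2^{1-n}$ and $\prod_{j=1}^{n-1}\sin(j\pi/n)=n2^{1-n}$. So the last product equals $\frac2n\cot\frac\pi{2n}$. Using $\cot u\le1/u$ and $n!\ge\sqrt{2\pi n}\,(n/e)^n$, we conclude that
\[
|\kappa|\le\frac{4e^2}\pi\Bigl(\frac{2n}{\pi e}\Bigr)^n
\le\frac{2e^2}{\pi\sqrt{2\pi}}\sqrt n\,\lambda_n<2\sqrt n\,\lambda_n .
\]

Since $\kappa$ is symmetric, this proves the bound whenever two exponents equal $2$ and the others are infinite. These choices of $(1/p_j)_j$ are the vertices of the polytope $\{\alpha\in[0,\frac12]^n:\sum\alpha_j=1\}$. The multilinear Riesz--Thorin theorem \cite[Theorems~4.4.1 and~5.1.1]{BL} states that the norm of a complex multilinear form on $\prod L^{p_j}$ is a log-convex function of $(1/p_j)_j$. The bound therefore holds on the whole polytope.

For the lower bound, take every $X_j$ equal to $\xi_0$ when $n$ is even, and to $\xi_{x_1}$ when $n\ge7$ is odd. Then apply \eqref{eq:euler} and Proposition~\ref{prop:odd}(iii).
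\end{proof}

\section{Applications}\label{sec:app}

The scalar results sharpen the estimate for standardized sums in \cite[Section~8]{Zhang}. They also allow each summand to be centered at any point.

\begin{corollary}
Let $n\ge4$, and let $X_1,\dots,X_N\in L^n$ be independent real variables with total variance $V>0$. Put $S=V^{-1/2}\sum_i(X_i-\E X_i)$. For all real $c_1,\dots,c_N$,
\[
|\kappa_n(S)|\le Z_{n-1}\,V^{-n/2}\sum_{i=1}^N\E|X_i-c_i|^n .
\]
For even $n$ the constant is optimal for every $N$.
\end{corollary}

\begin{proof}
Additivity, homogeneity and shift invariance give $\kappa_n(S)=V^{-n/2}\sum_i\kappa_n(X_i-c_i)$. Apply Theorems~\ref{thm:even} and~\ref{thm:odd}. For even $n$, Rademacher summands with $c_i=0$ give equality.
\end{proof}

\section{Discussion and Conclusion}

\paragraph{The Information in One Moment.}
One absolute moment is enough to reach the Rademacher rate $\pi/2$, for scalar and for joint cumulants. The three distinct rates in \cite{Zhang} come from estimating the partition formula term by term. At even orders, neither centering nor symmetry changes the optimal scalar constant. At large odd orders, centering multiplies it by about $0.386$.

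\paragraph{Remaining Questions.}
The threshold in Theorem~\ref{thm:cen} comes from a compactness argument and is not explicit. We do not know whether \eqref{eq:cen} holds at every odd order. For joint cumulants, our upper and lower bounds differ by a factor of order $\sqrt n$. We leave open whether $Z_{n-1}$ is also the optimal constant for joint cumulants of real variables in $L^n$ when $n$ is even.

\end{document}
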